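# From Identity Testing to Distribution Learning: A Quadratic Law, up to a Logarithm, for Finite Domains and Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For many familiar classes of distributions, identity testing takes about the square root of the number of samples that learning takes. We show that on a finite domain no class allows a larger saving, up to one logarithmic factor. Let $\mathcal C$ be any class on $N$ points. Suppose that every mixture of members of $\mathcal C$ can be tested against the members that are $\varepsilon$-far from it, with $k$ samples and false alarm probability $\delta$. Then $\mathcal C$ can be learned to total variation distance $3\varepsilon$ from $O(k^2\log N/\log(1/\delta))$ samples. For fixed $\varepsilon\le 0.3$ this bound is optimal jointly in $k$, $\delta$ and $N$, whenever $k\gtrsim\log(1/\delta)$ and $N\gtrsim k^4$. It also shows that testing under a constant fraction of adaptive corruptions is as hard as learning, up to a factor $O(\log N)$.

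For convex classes that are testable at every scale, we replace $\log N$ by a logarithm of testing complexities, so the domain may be infinite. We also prove a multiscale version in Hellinger distance, which loses no logarithm for densities bounded above and below. Some restriction is needed on infinite domains: we construct a countable class that is testable with $O(1/\varepsilon^2)$ samples and is not learnable.

**Keywords:** distribution learning, identity testing, Le Cam's method, scale-sensitive characterization of sample complexity.

## 1. Introduction

We study what makes a class of probability distributions hard to learn from samples. Finding a parameter that governs the sample complexity of this task is a long-standing problem (Diakonikolas, 2016). Lechner and Ben-David (2026) showed that, over general domains, no scale-sensitive dimension with finite evidence even decides learnability. Their hard class consists of uniform distributions on hyperplane sections of balls.

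There is a simple reason why hyperplanes are hard. A few points from a random hyperplane resemble independent points from one fixed distribution, and that distribution is far from every member of the class. The class is therefore already hard to *test*. This is Le Cam's mixture-versus-point method, which, as Lechner and Ben-David remark, also gives a lower bound for their class.

Must every class that is hard to learn contain an obstruction of this kind? Equivalently, can every identity tester be turned into a learner? A tester outputs a single bit and is handed the hypothesis it should check, so it is not clear that any such conversion exists.

The main result of this work determines the worst-case cost of the conversion on finite domains. At fixed accuracy, a class on $N$ points that is testable with $k$ samples and false alarm probability $\delta$ is learnable with
$$O\!\left(\frac{k^2\log N}{\log(1/\delta)}\right)$$
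samples. For $k\gtrsim\log(1/\delta)$ and $N\gtrsim k^4$, some classes need this many. Here a tester must exist for every null hypothesis that is a mixture of members of the class. In particular, a sequence of classes over $\{0,1\}^n$ is learnable with polynomially many samples if and only if it is testable with polynomially many samples. Every lower bound for learning on a finite domain thus yields a lower bound for testing.

Along the way we show that convex classes need no restriction on the size of the domain, and we obtain a version that tracks the accuracy. All our results concern sample size. We make no claim about running time.

### 1.1. Related Work

Lechner and Ben-David (2024, 2026) rule out scale-invariant and scale-sensitive dimensions for distribution learning. The second paper also gives a dimension for countable classes over countable domains, defined through the sample complexity of learning finite subclasses. The dimension in Section 3.2 makes no reference to learners. It determines the sample complexity on finite domains up to a square and a logarithm.

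That learning implies testing goes back to Goldreich et al. (1998). Quadratic savings have been established class by class, for example for discrete distributions (Paninski, 2008; Valiant and Valiant, 2017), smooth densities (Ingster and Suslina, 2003) and product distributions (Canonne et al., 2017). Diakonikolas et al. (2018) found the dependence on the error probability in the discrete case. Bun et al. (2026) bound the cost of testing structured classes through their Scheffé sets. For Gaussian means and covariances, the saving is known to disappear under a constant fraction of corruptions (Diakonikolas et al., 2017; Diakonikolas and Kane, 2021; Canonne et al., 2023).

The closest works are the following two. Gerber and Polyanskiy (2024) observed that several classical classes satisfy
$$\text{learning complexity}\;\asymp\;\varepsilon^2\cdot(\text{testing complexity})^2. \tag{1}$$
Jia and Polyanskiy (2025) proved the direction "$\lesssim$", up to logarithms, for compact convex orthosymmetric sets in the Gaussian sequence model. Their null hypothesis is the origin. We take the worst null hypothesis in the convex hull, and need neither symmetry nor Gaussian structure. In supervised learning, the analogous result is the equivalence of learning and refutation (Vadhan, 2017; Kothari and Livni, 2018).

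Our upper bounds build on the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which also underlies information-theoretic de Finetti theorems (Brandão and Harrow, 2013; Berta et al., 2024). It says that, after conditioning on a suitable number $O(k^2\log N)$ of exchangeable samples, the next $k$ are nearly independent. We apply a tester to the resulting predictive distribution, and we truncate and localize the potential function. Our lower bound uses Lagrangian subspaces. These also explain why stabilizer states can be tested from a constant number of copies (Gross et al., 2021), although learning them takes linearly many.

### 1.2. Outline of our results

Section 3 states the general conversion from testers to learners (Theorem 5) and describes a class on which it is optimal (Theorem 6). Together they give the exact trade-off on finite domains (Theorem 7). We then derive consequences for robust testing (Corollary 8) and for scale-sensitive dimensions (Corollary 10).

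Section 4 removes the domain size for convex classes that are testable at every scale (Theorem 12). It also gives a multiscale form of the direction "$\lesssim$" of (1) in Hellinger distance (Theorem 13).

Section 5 develops the main tool (Lemma 14) and proves the upper bounds. Section 6 proves Theorem 6 and constructs a class that is testable but not learnable (Corollary 17).

## 2. Setup

Let $\mathcal X$ be a domain with a countably generated $\sigma$-algebra, and let $\Delta(\mathcal X)$ be the set of probability measures on it. We use the total variation and Hellinger distances
$$d_{\rm TV}(p,q)=\sup_B|p(B)-q(B)|,\qquad h(p,q)^2=\int\big(\sqrt{dp}-\sqrt{dq}\big)^2 .$$
They satisfy $d_{\rm TV}\le h\le\sqrt{2d_{\rm TV}}$. The symbol $\rho$ stands for either distance, and an omitted superscript $\rho$ means total variation.

For a nonempty class $\mathcal C\subset\Delta(\mathcal X)$, let ${\rm conv}(\mathcal C)$ be the set of finite mixtures of its members. The class is *convex* if ${\rm conv}(\mathcal C)=\mathcal C$. It is *dominated* if all its members have densities with respect to one probability measure. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

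### 2.1. Distribution Learning and Identity Testing

**Definition 1 (learning complexity)** *$m^\rho_{\mathcal C}(\varepsilon)$ is the least $m\ge0$ for which there is a measurable learner $\mathcal A:\mathcal X^m\to\Delta(\mathcal X)$ such that, for every $p\in\mathcal C$,*
$$\mathbb P_{S\sim p^m}[\rho(\mathcal A(S),p)\le\varepsilon]\ge 2/3 .$$

**Definition 2 (testing complexity)** *Let $\delta\in(0,1/3]$. An $(\varepsilon,\delta)$-tester for a null hypothesis $\mu\in\Delta(\mathcal X)$ is a randomized test on $k$ samples that*

- *rejects with probability at most $\delta$ under $\mu^k$, and*
- *rejects with probability at least $2/3$ under $p^k$, for every $p\in\mathcal C$ with $\rho(p,\mu)>\varepsilon$.*

*$k^\rho_{\mathcal C}(\varepsilon,\delta)$ is the least $k\ge0$ such that every $\mu\in{\rm conv}(\mathcal C)$ has such a tester. We write $k^\rho_{\mathcal C}(\varepsilon)$ when $\delta=1/3$.*

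Both quantities are $\infty$ if no sample size suffices. For a convex class, Definition 2 is the usual goodness-of-fit problem with the null hypothesis in the class. For other classes the mixtures cannot be omitted. Consider the uniform distributions on half-size subsets of $[N]$. Each can be tested against the others with $O(1/\varepsilon)$ samples by checking its support, yet learning takes $\Omega(N)$ samples.

The next notion takes the place of the domain size.

**Definition 3 (bounded class)** *Let $K\ge1$ and $\eta\ge0$. A class is $(K,\eta)$-bounded if there is $\lambda\in\Delta(\mathcal X)$ such that $p(B)\le K\lambda(B)+\eta$ for every $p\in\mathcal C$ and every measurable $B$.*

This property passes to mixtures. Every class on $N$ points is $(N,0)$-bounded.

We record the standard direction of the relation between the two tasks. The proof is in Appendix A.

**Lemma 4** *For every class and $\varepsilon\in(0,1)$, we have $k_{\mathcal C}(3\varepsilon,\delta)\le 2m_{\mathcal C}(\varepsilon)+O(\log(1/\delta)/\varepsilon^2)$.*

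## 3. Testing implies learning

In this section we state the main result and outline its proof.

**Theorem 5** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mathcal C$ be a dominated class and let $k\ge\max\{1,k^\rho_{\mathcal C}(\varepsilon,\delta)\}$ be an integer. If $\mathcal C$ is $(K,c_0/k)$-bounded, then*
$$m^\rho_{\mathcal C}(3\varepsilon)=O\!\left(\frac{k^2\log(2K)}{\log(1/\delta)}\right).$$
*The learner outputs a member of $\mathcal C$.*

**Proof sketch** Draw the target $p$ from a prior, and let $\mu_n$ be its posterior mean after $n$ samples. A truncated relative entropy of $\mu_n$ increases in expectation and stays below $O(\log 2K)$. Hence at some time $n$ it barely increases over the next $k$ samples. Those samples then resemble independent draws from $\mu_n$, so the tester for $\mu_n$ accepts them. They were in fact drawn from $p$, so $p$ is close to $\mu_n$. A minimax argument removes the prior. The full proof is in Section 5.

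The next theorem provides the matching example.

**Theorem 6** *For all integers $b\ge1$ and $d\ge16$ there is a class $\mathcal C_{b,d}$ on $b4^d$ points with the following two properties in total variation distance.*

1. *For all $\varepsilon\in(0,1)$ and $t\ge1$, every distribution $\mu$ on the domain has a test at distance $\varepsilon$ as in Definition 2, with false alarm probability $e^{-t}$ and $O((\sqrt{bt}+t)/\varepsilon^2)$ samples.*
2. *$m_{\mathcal C_{b,d}}(0.9)>bd/100$.*

**Description of the class** A sample consists of a uniform bucket $i\in[b]$ and a uniform point of an unknown subspace $L_i\subset\mathbb F_2^{2d}$. Learning needs about $d$ points from a typical bucket, as it does for hyperplanes. However, we require each $L_i$ to equal its own orthogonal complement under a symplectic form. Two points from one bucket then already obey a visible constraint, and such pairs appear after about $\sqrt b$ samples. In Section 6 we show that a null hypothesis either violates this constraint often or can be tested by a single average.

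**Theorem 7** *Let $M(k,\varepsilon,\delta,N)$ be the largest value of $m_{\mathcal C}(3\varepsilon)$ among classes on $N\ge2$ points with $k_{\mathcal C}(\varepsilon,\delta)\le k$, where $k\ge1$. Then*
$$M(k,\varepsilon,\delta,N)=O\!\left(\frac{k^2\log N}{\log(1/\delta)}\right).$$
*For every $\varepsilon\in(0,0.3]$ there are $c_\varepsilon,C_\varepsilon>0$ such that, whenever $k\ge C_\varepsilon\log(1/\delta)$ and $N\ge4^{16}k^4$,*
$$M(k,\varepsilon,\delta,N)\ge c_\varepsilon\,\frac{k^2\log N}{\log(1/\delta)} .$$

**Proof** The upper bound is Theorem 5 with $K=N$.

For the lower bound, put $t=\log(1/\delta)>1$ and $b=\lfloor ak^2/t\rfloor$, where $a\le1$ is a small constant depending on $\varepsilon$. If $C_\varepsilon$ is large then $b\ge t$. For small enough $a$, the testers of Theorem 6 therefore use at most $k$ samples. Put $d=\lfloor\log_4(N/b)\rfloor$. Since $b\le k^2$, we have $d\ge16$ and $d=\Omega(\log N)$. Pad the domain of $\mathcal C_{b,d}$ to $N$ points. Then $m_{\mathcal C_{b,d}}(3\varepsilon)>bd/100$, as required. ■

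### 3.1. Robust testing is nearly as hard as learning

Let $T(S)$ be the probability that a tester rejects $S\in\mathcal X^k$. We call an $(\varepsilon,1/3)$-tester for $\mu$ *$\gamma$-robust* if
$$\mathbb E_{S\sim\mu^k}\max_{S'}T(S')\le1/3,$$
where $S'$ ranges over the sequences that differ from $S$ in at most $\gamma k$ places. Robustness is required only under the null hypothesis.

**Corollary 8** *Let $\mathcal C$ be a class on $N\ge2$ points. If every $\mu\in{\rm conv}(\mathcal C)$ has a $\gamma$-robust tester at distance $\varepsilon$ with $k\ge1$ samples, then $m_{\mathcal C}(3\varepsilon)=O(k\log N/\gamma^2)$.*

**Proof** If $\gamma^2k<20$, then $k^2<20k/\gamma^2$ and Theorem 7 applies directly.

Otherwise, fix $\mu$ and let $E=\{S:T(S)>1/2\}$. Every $p\in\mathcal C$ that is $\varepsilon$-far from $\mu$ has $p^k(E)\ge1/3$. If $E$ is nonempty, let $f(S)$ be the Hamming distance from $S$ to $E$. Robustness gives $\mu^k(f\le\gamma k)\le2/3$, so $\mathbb E_{\mu^k}f\ge\gamma k/3$. McDiarmid's inequality yields
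$$\mu^k(E)=\mu^k(f=0)\le e^{-2\gamma^2k/9}.$$
This bound is trivial if $E$ is empty.

Now draw three independent samples, and reject if any of them lies in $E$. The false alarm probability is at most $3e^{-2\gamma^2k/9}\le e^{-\gamma^2k/9}$. Far members are rejected with probability at least $19/27>2/3$. Apply Theorem 7 with $3k$ samples and $\log(1/\delta)=\gamma^2k/9$. ■

### 3.2. A quantitative scale-sensitive dimension

**Definition 9 (design dimension)** *An $\varepsilon$-design of order $s$ in $\mathcal C$ consists of a mixture $\mu\in{\rm conv}(\mathcal C)$ and a finitely supported distribution $Q$ over $\{p\in\mathcal C:d_{\rm TV}(p,\mu)>\varepsilon\}$ such that*
$$d_{\rm TV}\big(\mathbb E_{p\sim Q}\,p^s,\ \mu^s\big)\le3/4 .$$
*${\rm des}_\varepsilon(\mathcal C)$ is the supremum of the orders of such designs, or $0$ if there are none.*

When the members are uniform on sets of equal size and $\mu$ is uniform, this is an approximate block design. Hyperplanes over a finite field are the classical example. A design involves finitely many members of $\mathcal C$, so it is finite evidence in the sense of Lechner and Ben-David (2026).

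**Corollary 10** *Every class on $N\ge2$ points satisfies, for $\varepsilon\in(0,1)$,*
$${\rm des}_{3\varepsilon}(\mathcal C)=O\big(m_{\mathcal C}(\varepsilon)+\varepsilon^{-2}\big)\qquad\text{and}\qquad m_{\mathcal C}(3\varepsilon)=O\big(({\rm des}_\varepsilon(\mathcal C)+1)^2\log N\big).$$

**Proof** A constant number of repetitions reduces both errors of a tester to $1/10$. This excludes designs whose order is at least the resulting sample size. The first bound now follows from Lemma 4.

For the second, let $s={\rm des}_\varepsilon(\mathcal C)+1$ and fix $\mu\in{\rm conv}(\mathcal C)$. We may assume that some member is $\varepsilon$-far from $\mu$. By the minimax theorem there is $T:\mathcal X^s\to[0,1]$ with $\mathbb E_{p^s}T-\mathbb E_{\mu^s}T\ge3/4$ for all such members $p$. Hence $k_{\mathcal C}(\varepsilon)\le s$, and Theorem 7 applies. ■

## 4. Convex classes and the dependence on accuracy

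### 4.1. Removing the domain size

A testable convex class is automatically bounded in the sense of Definition 3. The next lemma does not assume domination.

**Lemma 11** *Let $\mathcal C$ be convex, let $\eta\in(0,1)$, and let $k\ge\max\{1,k_{\mathcal C}(\eta/2)\}$ be an integer. Then $\mathcal C$ is $(K,\eta)$-bounded for some $K=O(k^4/\eta^3)$.*

**Proof** Put $s=10k^2$, $J=\lceil100s/\eta\rceil$ and $K=4J^2/\eta$. Suppose that $\mathcal C$ is not $(K,\eta)$-bounded.

Choose any $p_1\in\mathcal C$ and let $A_1=\mathcal X$. For $i=2,\dots,J$, let $\lambda_i$ be the average of $p_1,\dots,p_{i-1}$. Choose $p_i\in\mathcal C$ and a set $A_i$ with $p_i(A_i)>K\lambda_i(A_i)+\eta$. Then $p_i(A_i)>\eta$, and $p_j(A_i)\le J/K$ for $j<i$. The sets $B_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint and satisfy
$$p_j(B_j)>\eta-J^2/K=3\eta/4 .$$

Let $\mu$ be the average of $p_1,\dots,p_J$. Draw $I_1,\dots,I_s$ independently and uniformly from $[J]$, and set
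$$q=\frac1s\sum_{a=1}^sp_{I_a}\in\mathcal C,\qquad B=\bigcup_{a=1}^s B_{I_a}.$$
We always have $q(B)>3\eta/4$. Disjointness gives $\mathbb E\,\mu(B)\le s/J\le\eta/100$. By Markov's inequality, $d_{\rm TV}(q,\mu)>\eta/2$ with probability at least $0.96$. So the tester for $\mu$ rejects a sample from the random $q$ with probability at least $0.64$.

On the other hand, each of the $k$ sample points is generated by choosing a slot $a\in[s]$ and drawing from $p_{I_a}$. The slots are distinct except with probability at most $k^2/(2s)=0.05$. Given distinct slots, the sample has law exactly $\mu^k$. The rejection probability is thus at most $1/3+0.05$, a contradiction. ■

**Theorem 12** *Let $\mathcal C$ be convex, with $k_{\mathcal C}(r)<\infty$ for every $r>0$. Let $k=\max\{1,k^\rho_{\mathcal C}(\varepsilon,\delta)\}$ and $k'=\max\{1,k_{\mathcal C}(c_0/(2k))\}$. Then*
$$m^\rho_{\mathcal C}(3\varepsilon)=O\!\left(\frac{k^2\log(2kk')}{\log(1/\delta)}\right).$$

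**Proof** Apply Lemma 11 with $\eta=2^{-j}$ for each $j\ge1$, and let $\lambda_j$ be the resulting reference measure. A set that is null for $\sum_j2^{-j}\lambda_j$ has $p$-measure at most $2^{-j}$ for every $j$ and every $p\in\mathcal C$. Hence $\mathcal C$ is dominated.

Lemma 11 with $\eta=c_0/k$ shows that $\mathcal C$ is $(K,c_0/k)$-bounded with $\log(2K)=O(\log(2kk'))$. Now apply Theorem 5. ■

If the testing complexity is polynomial in $1/\varepsilon$ and in a dimension parameter, then $\log(2kk')$ is logarithmic in those quantities.

### 4.2. Implications for minimax rates

Testers at coarser scales can first localize the target. This recovers the factor $\varepsilon^2$ in (1).

**Theorem 13** *Let $\mathcal C$ be dominated, let $\varepsilon\in(0,1]$, and let $k\ge\max\{1,k^h_{\mathcal C}(\varepsilon,\delta)\}$ be an integer. Suppose that $\mathcal C$ is $(K,c_0/k)$-bounded, and put*
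$$D=\sup_{r\ge\varepsilon}\ r^2\,k^h_{\mathcal C}(r,\delta).$$
*Then*
$$m^h_{\mathcal C}(3\varepsilon)=O\!\left(\frac{\Lambda D^2}{\varepsilon^2\log(1/\delta)}\right),\qquad\text{where }\Lambda=\log(2K/\varepsilon).$$
*If all members have densities in $[1/K,K]$ with respect to one probability measure, one may take $\Lambda=\log(2K)$.*

The proof is in Section 5.2. For the convex classes of Theorem 12, Lemma 11 gives $\Lambda=O(\log(2kk'/\varepsilon))$.

Suppose that $\delta=1/3$ and that the supremum defining $D$ is attained at $r=\varepsilon$ up to a constant. The bound then reads
$$m^h_{\mathcal C}(3\varepsilon)=O\big(\Lambda\,\varepsilon^2\,k^h_{\mathcal C}(\varepsilon)^2\big),$$
which is the direction "$\lesssim$" of (1).

This bound can be attained. Consider the distributions on $[N]$ with all probabilities in $[1/(2N),2/N]$. Here $\Lambda=O(1)$, and $D=O(\sqrt N)$ because Hellinger identity testing takes $O(\sqrt N/r^2)$ samples (Daskalakis et al., 2018). Theorem 13 returns the optimal learning bound $O(N/\varepsilon^2)$.

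## 5. Upper Bounds for Distribution Learning

Throughout this section, $\mathcal C$ is dominated and $(K,\eta)$-bounded with reference measure $\lambda$. By averaging $\lambda$ with a dominating measure and doubling $K$, we may assume that all members have densities with respect to $\lambda$. We identify distributions with their densities.

Every mixture $\nu$ satisfies $\int(\nu-K)_+\,d\lambda\le\eta$. Since $\nu\le2(\nu-K)$ wherever $\nu>2K$, it follows that
$$\int_{\{\nu>2K\}}\nu\,d\lambda\le2\eta. \tag{2}$$

Let $\varphi(a)=a\log a$ for $0\le a\le2K$, and continue $\varphi$ along its tangent line for $a>2K$. This function is convex, and $-1/e\le\varphi(a)\le a\log(2eK)$. Our potential is
$$\Phi(\nu)=\int\varphi(\nu)\,d\lambda\in[0,\log(2eK)],$$
where the lower bound is Jensen's inequality. For $u>0$ write
$$B(a,u)=\varphi(a)-\varphi(u)-\varphi'(u)(a-u)\ge0,$$
and set $B(0,0)=0$. When $a,u\le2K$, we have $B(a,u)=a\log(a/u)-a+u$.

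Let $Q$ be a finitely supported prior on $\mathcal C$. Draw $p\sim Q$, and then draw $X_1,X_2,\dots$ independently from $p$. Let
$$\mu_n=\mathbb E[p\mid X_1,\dots,X_n]\in{\rm conv}(\mathcal C).$$
This is the conditional density of $X_{n+1}$ given the past. For each $x$, the sequence $\mu_n(x)$ is a nonnegative martingale. Put $F_n=\mathbb E\,\Phi(\mu_n)$. The linear term of $B$ has conditional mean zero, so
$$\mathbb E\int B(\mu_{n+j},\mu_n)\,d\lambda=F_{n+j}-F_n. \tag{3}$$
In particular $F_n$ is nondecreasing. By Jensen's inequality, $F_n\le\mathbb E\,\Phi(p)$.

**Lemma 14** *Suppose that every mixture has an $(\varepsilon,e^{-t})$-tester with $k\ge1$ samples, where $t\ge200$ and $\eta k\le1/400$. Let $n_0\ge0$ and $R=\mathbb E\,\Phi(p)-F_{n_0}$. Then there is an integer $n\le n_0+200k^2R/t$ with*
$$\mathbb P[\rho(p,\mu_n)>\varepsilon]\le1/8 .$$

**Proof** *Choosing the time.* Let $J=\lfloor200kR/t\rfloor+1$. Among the times $n=n_0+ik$ with $0\le i<J$, at least one satisfies
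$$F_{n+k}-F_n\le R/J\le t/(200k).$$
Fix this $n$. It obeys the stated bound.

*Bounding a truncated likelihood ratio.* Write $\mu=\mu_n$. For $0\le j<k$, write $\nu_j=\mu_{n+j}$ and $Y_j=X_{n+j+1}$, and let
$$G_j=\{x:\nu_j(x)\le2K\text{ and }\mu(x)\le2K\}.$$
By (2), the integral of $\max\{\nu_j,\mu\}$ over $G_j^c$ is at most $4\eta$. Hence $\nu_j(G_j^c)\le4\eta$ and $\mu(G_j^c)\le4\eta$. Define
$$\ell_j=\mathbf 1[Y_j\in G_j]\log\frac{\nu_j(Y_j)}{\mu(Y_j)},\qquad L=\sum_{j<k}\ell_j .$$
These are almost surely finite, because $\nu_j$ is almost surely absolutely continuous with respect to $\mu$.

Given $X_1,\dots,X_{n+j}$, the conditional mean of $\ell_j$ is
$$\int_{G_j}B(\nu_j,\mu)\,d\lambda+\nu_j(G_j)-\mu(G_j)\le\int B(\nu_j,\mu)\,d\lambda+4\eta .$$
By (3) and the choice of $n$, we get $\mathbb EL\le t/200+0.01$.

The conditional mean of $e^{-\ell_j}$ is at most $\mu(G_j)+\nu_j(G_j^c)\le1+4\eta$. Therefore $\mathbb Ee^{-L}\le e^{0.01}$. Using $\max\{-L,0\}\le e^{-L-1}$, we obtain
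$$\mathbb E\max\{L,0\}\le t/200+0.01+e^{-0.99}\le t/100 .$$
Let $E$ be the event that $L>t/2$ or that $Y_j\notin G_j$ for some $j$. By Markov's inequality and a union bound,
$$\mathbb P[E]\le0.02+4\eta k\le0.03 .$$

*Applying the tester.* Fix the history $S=(X_1,\dots,X_n)$, and run the tester for $\mu$ on $Y_0,\dots,Y_{k-1}$. Given $S$, these points have joint density $\prod_j\nu_j(y_j)$. Outside $E$, this density is at most $e^{t/2}\prod_j\mu(y_j)$. So the conditional probability of rejection is at most $\mathbb P[E\mid S]+e^{t/2}e^{-t}$.

Given both $S$ and $p$, the same points have law $p^k$. If $\rho(p,\mu)>\varepsilon$, they are rejected with probability at least $2/3$. Combining the two estimates gives
$$\tfrac23\,\mathbb P[\rho(p,\mu)>\varepsilon\mid S]\le\mathbb P[E\mid S]+e^{-t/2}.$$
The tester does not appear in this inequality, so no measurable choice of testers is needed. Averaging over $S$ gives $\mathbb P[\rho(p,\mu_n)>\varepsilon]\le\frac32(0.03+e^{-100})<1/8$. ■

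To remove the prior we use a standard minimax and compactness argument in the style of Le Cam (1986). Its proof is in Appendix B. This step needs domination, as the class of Lechner and Ben-David (2026) shows.

**Lemma 15** *Let $\mathcal C$ be dominated. Suppose that for every finitely supported prior there is $n\le m$ with $\mathbb P[\rho(p,\mu_n)>\varepsilon]\le1/8$. Then $m^\rho_{\mathcal C}(3\varepsilon)\le m$, and the learner outputs members of $\mathcal C$.*

### 5.1. Proof of Theorem 5

**Proof** Let $t=\max\{200,\log(1/\delta)\}$. If $\log(1/\delta)<200$, replace each tester by a majority vote over an absolute constant number $C_0$ of repetitions. In either case we have $(\varepsilon,e^{-t})$-testers with at most $C_0k$ samples. Set $c_0=1/(400C_0)$, so that Lemma 14 applies.

Take $n_0=0$, so that $R\le\log(2eK)$. For every finitely supported prior, Lemma 14 gives a suitable
$$n\le\frac{200\,C_0^2\,k^2\log(2eK)}{\log(1/\delta)} .$$
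Lemma 15 completes the proof. ■

### 5.2. Proof of Theorem 13

Once the posterior is concentrated, little potential remains. The next lemma is a variant of the usual comparison between relative entropy and Hellinger distance. Its proof is in Appendix C.

**Lemma 16** *Let $p'$ be drawn from the posterior given $X_1,\dots,X_{n_0}$, conditionally independently of $p$. For every $s\in(0,1]$,*
$$\mathbb E\,\Phi(p)-F_{n_0}\le9\log(2eK/s)\,\big(\mathbb E\,h(p,p')^2+s\big).$$
*If all densities are at least $s$, the additive term $s$ can be omitted.*

**Proof of Theorem 13** Put
$$M(r)=\frac{C_1\Lambda D^2}{r^2\log(1/\delta)},$$
where $C_1$ is an absolute constant chosen below. We prove $m^h_{\mathcal C}(3r)\le M(r)$ for $r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ by downward induction. If $3r\ge\sqrt2$, no samples are needed. The same holds if $k^h_{\mathcal C}(r,\delta)=0$, since the class then has diameter at most $r$.

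Otherwise, assume the claim at all larger scales. Fix a finitely supported prior, put $n_0=\lfloor M(2r)\rfloor$, and let $p'$ be as in Lemma 16.

For $j\ge0$, let $r_j=2^{j+1}r$. Since $M(r_j)=4^{-j}M(2r)$, the first $n_0$ samples contain $4^j$ disjoint blocks, each large enough to learn to accuracy $3r_j$. Run that learner on every block. By Hoeffding's inequality, more than half of the outputs are within $3r_j$ of $p$, except with probability $e^{-4^j/18}$. The same holds for $p'$, which has the same joint law with the sample. When both events occur, some output is close to both. Hence
$$\mathbb P[h(p,p')>6r_j]\le2e^{-4^j/18}.$$
Summing over $j$ gives $\mathbb E\,h(p,p')^2=O(r^2)$, with a constant that does not depend on $C_1$.

Apply Lemma 16 with $s=\varepsilon^2$, or with $s=1/K$ if the densities lie in $[1/K,K]$. In both cases $R=O(\Lambda r^2)$. Now apply Lemma 14 at scale $r$, amplifying the testers as in Section 5.1. Its condition on $\eta$ holds because $k^h_{\mathcal C}(r,\delta)\le k$. We obtain a time
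$$n\le n_0+O\!\left(\frac{\Lambda r^2\,k^h_{\mathcal C}(r,\delta)^2}{\log(1/\delta)}\right)\le\frac{M(r)}4+\frac{C_2\Lambda D^2}{r^2\log(1/\delta)}$$
at which $\mathbb P[h(p,\mu_n)>r]\le1/8$. Here $C_2$ is an absolute constant independent of $C_1$. Choosing $C_1=2C_2$ gives $n\le M(r)$, and Lemma 15 completes the induction. ■

## 6. Classes that are easy to test and hard to learn

We now define the class of Theorem 6 formally. On $V=\mathbb F_2^d\times\mathbb F_2^d$, consider the nondegenerate bilinear form
$$\omega\big((v,y),(v',y')\big)=\langle v,y'\rangle+\langle v',y\rangle .$$
For a symmetric matrix $A\in\mathbb F_2^{d\times d}$, let $L_A=\{(v,Av):v\in\mathbb F_2^d\}$. The form $\omega$ vanishes on $L_A$, and $L_A$ has dimension $d$. So $L_A$ is its own orthogonal complement, and for every $x\in V$,
$$\mathbb E_{z\text{ uniform in }L_A}(-1)^{\omega(x,z)}=\mathbf 1[x\in L_A]. \tag{4}$$

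The domain is $[b]\times V$, and we call $\{i\}\times V$ the $i$-th bucket. For each tuple $A_1,\dots,A_b$ of symmetric matrices, the class $\mathcal C_{b,d}$ contains the uniform distribution on $\bigcup_i\{i\}\times L_{A_i}$. Every member gives mass $u=1/(b2^d)$ to each point of its support.

### 6.1. Proof of Theorem 6

**Proof of statement 1** Fix any null hypothesis $\mu$. Let $w_i$ be its mass on bucket $i$. Let $\mu_i$ be its conditional distribution there, chosen arbitrarily if $w_i=0$. Put
$$\tau_i=\mathbb P_{(x,z)\sim\mu_i^2}[\omega(x,z)=1],\qquad\tau=\sum_iw_i\tau_i .$$

In the first three cases below, we find one function $g$ with values in $[-1,1]$ such that $\mathbb E_\mu g-\mathbb E_pg\ge\varepsilon/8$ for every member $p$ that is $\varepsilon$-far from $\mu$. By Hoeffding's inequality, thresholding the empirical mean of $g$ then gives a tester with $O(t/\varepsilon^2)$ samples.

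*Case 1: $w$ is at total variation distance at least $\varepsilon/8$ from uniform.* Let $g$ indicate the buckets with $w_i>1/b$. This works because every member has a uniform bucket.

*Case 2: $\sum_x(\mu(x)-u)_+\ge\varepsilon/8$.* Let $g$ indicate the points with $\mu(x)>u$. This works because every member satisfies $p\le u$.

*Case 3: neither of these holds, and $\tau\le\varepsilon/8$.* Let $g(i,z)=\mathbb E_{x\sim\mu_i}(-1)^{\omega(x,z)}$. Then $\mathbb E_\mu g=1-2\tau\ge1-\varepsilon/4$. For a member $p$, identity (4) and the failure of Cases 1 and 2 give
$$\mathbb E_pg=\frac1b\sum_i\mu_i(L_{A_i})\le\mu({\rm supp}\,p)+\frac\varepsilon8\le\sum_x\min\{\mu(x),p(x)\}+\frac\varepsilon4 .$$
The last sum equals $1-d_{\rm TV}(p,\mu)$. So $\mathbb E_pg<1-3\varepsilon/4$ whenever $p$ is $\varepsilon$-far from $\mu$.

*Case 4: $\tau>\varepsilon/8$.* Accept if and only if the sample contains points $(i,x)$ and $(i,z)$ with $\omega(x,z)=1$. Samples from members of the class are always rejected. It remains to show that samples from $\mu$ are likely to contain such a pair.

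For the analysis, split bucket $i$ into $\lceil bw_i\rceil$ cells by attaching an independent uniform label to each point. There are at most $2b$ cells. Each cell $c$ has mass $w_c\le1/b$ and inherits the value $\tau_c$ of its bucket. By Cauchy–Schwarz,
$$\tau^2=\Big(\sum_cw_c\tau_c\Big)^2\le2b\sum_cw_c^2\tau_c .$$

Consider a sample whose size is Poisson with mean $a\le b$. The cells are then independent. Cell $c$ receives exactly two points with probability at least $(aw_c)^2/6$. So the probability that there is no accepting pair is at most $\exp(-a^2\tau^2/(12b))$.

Take $a=\min\{b,\sqrt{bt}\}$ and $J=\lceil24bt/(a^2\tau^2)\rceil$ independent such samples. They all fail with probability at most $e^{-2t}$. Their total size is Poisson with mean $aJ$, where
$$24t\le aJ=O\big((\sqrt{bt}+t)/\varepsilon^2\big).$$
This size exceeds $2aJ$ with probability at most $e^{-aJ/3}\le e^{-8t}$. A sample of fixed size $\lceil2aJ\rceil$ from $\mu$ is therefore rejected with probability at most $e^{-2t}+e^{-8t}\le e^{-t}$. ■

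**Proof of statement 2** Draw $A_1,\dots,A_b$ independently and uniformly among symmetric matrices, and let $p$ be the resulting member. Condition on a sample $S$ of size at most $bd/100$.

Call a bucket *rich* if it contains more than $d/2$ sample points. At most $b/50$ buckets are rich. Let $W_i$ be the span of the first components $v$ seen in bucket $i$. Call a point $(i,v,y)$ *exposed* if $i$ is rich or $v\in W_i$. Under every member of the class, the exposed points have mass at most $1/50+2^{-d/2}$.

Let $(i,v,y)$ be unexposed. Given $S$, the matrix $A_i$ is a fixed matrix plus a uniform symmetric matrix $Z$ that vanishes on $W_i$. Take a basis that starts with a basis of $W_i$ and continues with $v$. In this basis, the bilinear form of $Z$ is a uniform symmetric matrix on the last $d-\dim W_i$ coordinates and is zero elsewhere. Hence $Zv$ is uniform over $2^{d-\dim W_i}\ge2^{d/2}$ values. It follows that
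$$\mathbb P[(i,v,y)\in{\rm supp}\,p\mid S]\le2^{-d/2}.$$

Let $q$ be the output of any learner on $S$. We bound $\min\{p,q\}$ by $p$ on exposed points, and by $q\cdot\mathbf 1_{{\rm supp}\,p}$ elsewhere. This gives
$$\mathbb E[1-d_{\rm TV}(p,q)\mid S]=\mathbb E\Big[\sum_x\min\{p(x),q(x)\}\ \Big|\ S\Big]\le\frac1{50}+2\cdot2^{-d/2}<0.03 .$$
By Markov's inequality, $\mathbb P[d_{\rm TV}(p,q)\le0.9]<0.3$. So the learner fails on some member of the class. ■

### 6.2. Testability does not imply learnability on infinite domains

**Corollary 17** *There is a countable class $\mathcal C$ over a countable domain with $m_{\mathcal C}(0.9)=\infty$, for which every $\mu\in\Delta(\mathcal X)$ has an $(\varepsilon,1/3)$-tester with $O(1/\varepsilon^2)$ samples, for every $\varepsilon\in(0,1)$.*

**Proof** Place the classes $\mathcal C_{1,d}$, for $d\ge16$, on disjoint blocks, and let $\mathcal C$ be their union. Theorem 6 gives $m_{\mathcal C}(0.9)=\infty$.

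Fix $\mu$. Suppose first that no block has $\mu$-mass at least $1-\varepsilon/2$. Reject exactly when all $k$ points lie in one block. Members of $\mathcal C$ are always rejected, and the false alarm probability is at most $(1-\varepsilon/2)^{k-1}$.

Otherwise, let $\mu'$ be $\mu$ conditioned on its heavy block, so that $d_{\rm TV}(\mu,\mu')\le\varepsilon/2$. Theorem 6 gives an $(\varepsilon/2,1/6)$-tester for $\mu'$ with $k_0=O(1/\varepsilon^2)$ samples. Draw a sufficiently large constant multiple of $k_0$ points. Reject if fewer than $k_0$ of them lie in the heavy block. Otherwise, run the tester for $\mu'$ on the first $k_0$ that do.

The false alarm probability is at most $1/3$. Members on other blocks are always rejected. A member on the heavy block that is $\varepsilon$-far from $\mu$ is $\varepsilon/2$-far from $\mu'$, so it is rejected with probability at least $2/3$. ■

Thus boundedness cannot be dropped from Theorem 5, and convexity cannot be dropped from Theorem 12. For this unlearnable class, the mixture-versus-point method cannot prove a lower bound beyond $O(1/\varepsilon^2)$.

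## References

Mario Berta, Lampros Gavalakis, and Ioannis Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. In *ISIT*, 2024.

Fernando Brandão and Aram Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

Mark Bun, Rathin Desai, and Renato Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

Clément Canonne, Ilias Diakonikolas, Daniel Kane, and Alistair Stewart. Testing Bayesian networks. In *COLT*, 2017.

Clément Canonne, Samuel Hopkins, Jerry Li, Allen Liu, and Shyam Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *FOCS*, 2023.

Constantinos Daskalakis, Gautam Kamath, and John Wright. Which distribution distances are sublinearly testable? In *SODA*, 2018.

Ilias Diakonikolas. Learning structured distributions. In *Handbook of Big Data*. Chapman and Hall/CRC, 2016.

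Ilias Diakonikolas, Themis Gouleakis, John Peebles, and Eric Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

Ilias Diakonikolas and Daniel Kane. The sample complexity of robust covariance testing. In *COLT*, 2021.

Ilias Diakonikolas, Daniel Kane, and Alistair Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Patrik Róbert Gerber and Yury Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.

Oded Goldreich, Shafi Goldwasser, and Dana Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

David Gross, Sepehr Nezami, and Michael Walter. Schur–Weyl duality for the Clifford group with applications. *Communications in Mathematical Physics*, 385, 2021.

Yuri Ingster and Irina Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

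Zeyu Jia and Yury Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv preprint, 2025.

Pravesh Kothari and Roi Livni. Improper learning by refuting. In *ITCS*, 2018.

Lucien Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

Tosca Lechner and Shai Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. In *COLT*, 2024.

Tosca Lechner and Shai Ben-David. No scale sensitive dimension for distribution learning. In *ALT*, PMLR 313, 2026.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Liam Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

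Salil Vadhan. On learning vs. refutation. In *COLT*, 2017.

Gregory Valiant and Paul Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1), 2017.

## Appendix A. Learning implies testing: Proof of Lemma 4

**Proof** Run the learner on two independent samples to obtain $q_1$ and $q_2$. Choose sets $A_i$ with $q_i(A_i)-\mu(A_i)=d_{\rm TV}(q_i,\mu)$. On $O(\log(1/\delta)/\varepsilon^2)$ fresh points, reject if some $A_i$ has frequency above $\mu(A_i)+\varepsilon/2$.

Under $\mu$, Hoeffding's inequality bounds the rejection probability by $\delta$, whatever the learner returned.

Now let $p\in\mathcal C$ satisfy $d_{\rm TV}(p,\mu)>3\varepsilon$. With probability at least $8/9$, some $q_i$ is within $\varepsilon$ of $p$. In that case $p(A_i)-\mu(A_i)>\varepsilon$, and the test rejects with probability at least $3/4$. ■

## Appendix B. From priors to learners: Proof of Lemma 15

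**Proof** We may assume that $m$ is an integer. Since $\mathcal C$ is dominated and the $\sigma$-algebra is countably generated, $\mathcal C$ contains a sequence $p_1,p_2,\dots$ that is dense in total variation.

Let $\mathcal W$ be the set of sequences $(a_i)$ in $L^\infty(\lambda^m)$ such that $0\le a_i\le1$ and
$$a_i+a_j\le1\quad\text{whenever }\rho(p_i,p_j)>2\varepsilon .$$
This set is convex, and it is compact in the product of the weak-$*$ topologies. Each map $a\mapsto\int a_i\,dp_i^m$ is linear and continuous.

Fix $I$ and a prior $Q$ on $p_1,\dots,p_I$, and take $n\le m$ from the hypothesis. By the triangle inequality, the functions $a_i=\mathbf 1[\rho(p_i,\mu_n)\le\varepsilon]$ form an element of $\mathcal W$. They satisfy $\sum_iQ_i\int a_i\,dp_i^m\ge7/8$.

By the minimax theorem, some element of $\mathcal W$ has $\int a_i\,dp_i^m\ge7/8$ for all $i\le I$. By compactness, some element has this property for all $i$. Choose versions for which the countably many constraints hold everywhere.

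On a sample $S$, output $p_j$ for the first $j$ with $a_j(S)>1/2$, or $p_1$ if there is none. Under $p_i^m$, Markov's inequality shows that $a_i(S)>1/2$ with probability at least $3/4$. On this event the output is within $2\varepsilon$ of $p_i$.

Finally, let $p\in\mathcal C$ be arbitrary. Choose $p_i$ with $\rho(p,p_i)\le\varepsilon$ and $m\,d_{\rm TV}(p,p_i)\le1/12$. Under $p^m$, the output is then within $3\varepsilon$ of $p$ with probability at least $3/4-1/12=2/3$. ■

## Appendix C. The remaining potential: Proof of Lemma 16

**Proof** Put $\Lambda'=\log(2eK/s)\ge1$. We first show that
$$B(a,u)\le9\Lambda'(\sqrt a-\sqrt u)^2\qquad\text{for all }a\ge0\text{ and }u\ge s. \tag{5}$$
We have $B(a,u)=\int_u^a(a-z)\varphi''(z)\,dz$, where $\varphi''(z)=\mathbf 1[z\le2K]/z$ almost everywhere. If $a\le4u$, then
$$B(a,u)\le a\log(a/u)-a+u\le(a-u)^2/u\le9(\sqrt a-\sqrt u)^2 .$$
If $a>4u$, then $B(a,u)\le a\log(2K/s)$ and $a\le4(\sqrt a-\sqrt u)^2$. This proves (5).

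Condition on the first $n_0$ samples, fix $x$, and let $u=\mu_{n_0}(x)$, which is the conditional mean of $p(x)$. If $u\ge s$, then (5) gives
$$\mathbb E\,\varphi(p(x))-\varphi(u)=\mathbb E\,B(p(x),u)\le9\Lambda'\,\mathbb E\big(\sqrt{p(x)}-\sqrt u\big)^2 .$$
If $u<s$, then the bound $\varphi(a)\le a\log(2eK)$ gives
$$\mathbb E\,\varphi(p(x))-\varphi(u)\le u\log(2eK/u)\le s\Lambda' .$$
The second case does not occur when all densities are at least $s$.

Integrate over $x$ and average over the sample. The lemma follows because $h(p,\cdot)^2$ is convex, so that $\mathbb E\,h(p,\mu_{n_0})^2\le\mathbb E\,h(p,p')^2$. ■
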